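\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand*{\thehypothesis}{\Alph{hypothesis}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp rates for the Euler scheme for state constrained differential inclusions at almost every constraint level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lipschitz differential inclusions in $\R^d$ with a compact initial set and a Lipschitz state constraint $g(t,x)\le r$, assuming neither convexity nor an inward pointing condition. For almost every level $r$, the Euler scheme with step-size $h$, with or without an inflation of size $O(h^2)$, approximates the solution set with Hausdorff error $O(1/\log(1/h))$, the reachable set at a given time with error $O(h^\alpha)$ for all $\alpha<1/d$, and the life span with error $O(h)$. For $d\ge2$, these rates are optimal. The logarithmic rate is attained on a whole interval of levels by a smooth control system confined to a half-space. At a prescribed level, convergence can be arbitrarily slow.
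\end{abstract}

\section{Introduction}

Without state constraints, the Euler scheme approximates the solution set of a Lipschitz differential inclusion to first order. This was shown by Dontchev and Farkhi \cite{DF} for convex-valued right-hand sides and by Sandberg \cite{Sandberg} for nonconvex ones. The effect of a spatial grid was studied in \cite{BR}.

For constrained problems, Baier, Chahma and Lempio \cite{BCL} obtained first order under an inward pointing condition. Conditions of this kind guarantee that every almost feasible trajectory has a feasible neighbor, at a distance proportional to the violation of the constraint, see \cite{BFV}. For a class of driftless systems, Colombo, Khalil and Rampazzo \cite{CKR} proved a square root estimate under a second order condition. All these conditions require that the system can stay feasible from every boundary point. This excludes a vehicle that is too fast to avoid an obstacle, which is a typical situation in collision avoidance \cite{GX}. The level set method of \cite{BFZ} needs no such condition, but an error bound for a level set function does not by itself bound the Hausdorff error of its sublevel sets.

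The work closest to ours is that of Rieger \cite{Rieger}. He introduced an inflated Euler scheme and proved that its solution sets and its life span converge whenever the right-hand side is Lipschitz and convex-valued and the constraint has a closed graph. His proof uses compactness and gives no rate. He asked whether a rate can be obtained under conditions much weaker than inward pointing.

\medskip

We show that no further condition is needed, except at a null set of constraint levels. Every constraint with closed graph can be written as $g(t,x)\le0$ with a Lipschitz function $g$, and we consider the family $g(t,x)\le r$. If $-g$ is the distance to an obstacle, then $-r$ is the safety distance. For step-size $h$ and an inflation of size $O(h^2)$, which may be zero, we prove the following.
\begin{itemize}
\item The solution sets on a given time interval converge in Hausdorff distance with rate $1/\log(1/h)$ for all $r$ outside a set of Hausdorff dimension zero.
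\item The reachable sets at a given time converge with rate $\omega(h)$ for almost every $r$, provided $\omega$ is nondecreasing and $\int_0^1\omega(s)^{-d}ds<\infty$.
\item The life span and the optimal values of Lipschitz functionals converge to first order for almost every feasible $r$.
\end{itemize}
The right-hand side need not be convex-valued. In every dimension $d\ge2$, we prove matching lower bounds. In particular, the integral condition is necessary, and the logarithmic rate occurs for a $C^\infty$ system at all levels in an interval and all small step-sizes. We do not obtain a rate at a prescribed level such as $r=0$, and Example \ref{slow} shows that there is none.

Several ideas come from other contexts. The use of monotonicity to obtain stability of optimal values at almost every level goes back to Clarke's work on calmness \cite{Clarke}, and counting near-critical values by metric entropy is the theme of Yomdin's quantitative Sard theorem \cite{Yomdin}. Our examples adapt the counterexamples to Sard's theorem of Whitney \cite{Whitney} and Kupka \cite{Kupka}. Kupka's mechanism has recently been realized in a sub-Riemannian endpoint map \cite{LRT}. For the sharp logarithmic bound, we need a version with $\exp(c/\epsilon)$ local minima of radius $\epsilon$ at every small scale $\epsilon$.

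Section \ref{setting} describes the problem and the schemes, and Section \ref{auxiliary} reduces the error analysis to counting the jumps of a monotone family of sets. The rates are proved in Section \ref{rates}, together with an a-posteriori bound valid at every level. Section \ref{sharpness} contains the lower bounds, and Section \ref{scalar} shows that scalar problems behave better.

\section{Setting and notation}\label{setting}

We write $\|\cdot\|$ for the Euclidean norm, $B_R(0)$ for closed balls and $\lambda$ for Lebesgue measure. For subsets $X,Y$ of a metric space, let
\[\dist(X,Y):=\sup_{x\in X}\inf_{y\in Y}\dist(x,y),\quad \dist_H(X,Y):=\max\{\dist(X,Y),\dist(Y,X)\},\]
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The semidistance satisfies the triangle inequality. A finite Hausdorff distance implies that the two sets are both empty or both nonempty. By $M(X,\epsilon)$ we denote the largest number of points in $X$ with mutual distances greater than $\epsilon$.

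For a level $r\in\R$, we consider the problem
\begin{align}
&\dot x(t)\in F(t,x(t))\ \text{a.e.},\qquad x(0)\in X_0,\label{ODI}\\
&x(t)\in A_r(t):=\{x\in\R^d:g(t,x)\le r\}\label{SC}
\end{align}
for absolutely continuous $x(\cdot)$. The following hypothesis is always in force.

\begin{hypothesis}\label{A}
The data have the following properties.
\begin{itemize}
\item[(1)] The map $F:[0,T]\times\R^d\rightrightarrows\R^d$ has nonempty compact values, and $\dist_H(F(t,x),F(s,y))\le L(|t-s|+\|x-y\|)$.
\item[(2)] The function $g:[0,T]\times\R^d\to\R$ satisfies $|g(t,x)-g(s,y)|\le L_g(|t-s|+\|x-y\|)$.
\item[(3)] The set $X_0\subset\R^d$ is nonempty and compact.
\end{itemize}
\end{hypothesis}

Every constraint $A$ admitted in \cite{Rieger} equals $A_0$ for $g=\dist(\cdot,\graph A)$. If $g$ is the signed distance instead, then again $A=A_0$, and negative levels correspond to safety margins.

Let $h_N:=T/N$ and $t_n:=nh_N$. Given $\beta_N,\delta_N\ge0$ and $\Delta_N\subset\R^d$, a \emph{numerical trajectory at level $r$} is a sequence $(y_n)_{n=0}^\nu\subset\Delta_N$ with
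\begin{align}
&y_{n+1}\in y_n+h_NF(t_n,y_n)+B_{\beta_N}(0),\quad 0\le n<\nu,\qquad\dist(y_0,X_0)\le\delta_N,\label{Euler}\\
&\dist(y_n,A_r(t_n))\le\delta_N,\quad 0\le n\le\nu.\label{EulerSC}
\end{align}

\begin{hypothesis}\label{B}
The parameters have the following properties.
\begin{itemize}
\item[(1)] Every closed ball of radius $\delta_N$ in $\R^d$ meets $\Delta_N$.
\item[(2)] We have $\beta_N\ge(2+Lh_N)\delta_N$ and $\eta_N:=h_N+\beta_N/h_N\to0$.
\end{itemize}
\end{hypothesis}

By a \emph{scheme} we mean any choice of parameters satisfying Hypothesis \ref{B}. Note that $\delta_N=o(h_N)$ and $\delta_N\le T\eta_N$. The \emph{classical} scheme has $\Delta_N=\R^d$ and $\beta_N=\delta_N=0$. The two schemes of \cite{Rieger} have $\beta_N=ch_N^2+(2+Lh_N)\delta_N$ with a suitable constant $c$. In all three cases $\eta_N=O(h_N)$, provided $\delta_N=O(h_N^2)$.

In order to treat different time horizons at once, we work in the space
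\[Z:=[0,T]\times C([0,T],\R^d),\qquad\dist((\tau,x),(\sigma,y)):=|\tau-\sigma|+\|x-y\|_\infty,\]
and fix a nonempty set $I\subset[0,T]$ of horizons. Let $S^u$ be the set of all $(\tau,x)\in Z$ such that $\tau\in I$ and $x$ solves \eqref{ODI} on $[0,\tau]$ and is constant on $[\tau,T]$. Let
\[S(r):=\{(\tau,x)\in S^u:\ \eqref{SC}\text{ holds for all }t\in[0,\tau]\}.\]
The set $S_N(r)$ consists of all $(\tau,y)\in Z$ such that $\tau\in I$ and $y$ is the piecewise linear interpolant of a numerical trajectory at level $r$ with $\nu=\lfloor\tau/h_N\rfloor$, kept constant after $t_\nu$. Both $S(r)$ and $S_N(r)$ are nondecreasing in $r$. Our main object is the error
\[e_N(r):=\dist_H(S_N(r),S(r)).\]
For $I=\{\tau\}$, it agrees up to $O(h_N)$ with the error studied in \cite{Rieger}. For $I=[0,T]$, it compares the trajectories of all lengths.

\section{Auxiliary results}\label{auxiliary}

We begin with a-priori bounds and the classical entropy estimate for Lipschitz curves \cite{KT}.

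\begin{lemma}\label{bounds}
There is $P\ge1$ such that every solution $x$ of \eqref{ODI} and every interpolated solution $x$ of \eqref{Euler} is bounded by $P$, is $P$-Lipschitz, and satisfies $F(t,x(s))\subset B_P(0)$ for all $s,t$. Moreover, there is $C_0>0$, depending only on $F$, $X_0$, $T$ and $d$, such that
\[M(S^u,\epsilon)\le\exp(C_0/\epsilon)\quad\forall\epsilon\in(0,1].\]
\end{lemma}

\begin{proof}
The map $F$ has linear growth, and $\delta_N$ and $\beta_N/h_N$ are bounded. Hence the first claim follows from the continuous and the discrete Gronwall lemma. For exact solutions, the bound does not depend on the scheme.

Let $m:=\lceil8PT/\epsilon\rceil$. Partition $[0,T]$ into $m$ equal intervals with endpoints $s_0,\dots,s_m$, and $\R^d$ into cubes of diameter $\epsilon/4$. For $(\tau,x)\in S^u$, record the interval containing $\tau$ and the cubes containing $x(s_0),\dots,x(s_m)$. Two elements with the same record are at distance at most $\epsilon/8+\epsilon/4+2\epsilon/8<\epsilon$. There are $O(\epsilon^{-d})$ choices for the first cube. Since $\|x(s_{i+1})-x(s_i)\|\le\epsilon/8$, there are at most $c_d$ choices for each further cube, where $c_d$ depends only on $d$. So there are $O(m\epsilon^{-d}c_d^m)$ records.
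\end{proof}

Every scheme reproduces the classical trajectories up to rounding. This will be used for the upper and for the lower bounds.

\begin{lemma}\label{rounding}
Let $z_0\in X_0$, let $z_{n+1}\in z_n+h_NF(t_n,z_n)$ for $n<\nu$, and let $g(t_n,z_n)\le r$ for $n\le\nu$. Then there is a numerical trajectory $(y_n)_{n=0}^\nu$ at level $r$ with $\|y_n-z_n\|\le\delta_N$ for all $n$.
\end{lemma}

\begin{proof}
Choose $y_n\in\Delta_N$ with $\|y_n-z_n\|\le\delta_N$. The initial condition and \eqref{EulerSC} are immediate, and
$\dist(y_{n+1},y_n+h_NF(t_n,y_n))\le(2+Lh_N)\delta_N\le\beta_N$.
\end{proof}

The next lemma says that the unconstrained estimates of \cite{DF,Sandberg} survive if the level is raised slightly. Its proof uses two known results. By Filippov's theorem \cite[Theorem 2.4.1]{AC}, for every absolutely continuous $y:[0,\tau]\to\R^d$ there is a solution $x$ of \eqref{ODI} with
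\[\max_{[0,\tau]}\|x-y\|\le e^{LT}\Big(\dist(y(0),X_0)+\int_0^\tau\dist(\dot y(t),F(t,y(t)))\,dt\Big).\]
By the theorem of B\'ar\'any and Grinberg \cite{BG}, if sets $U_0,U_1,\ldots\subset B_R(0)\subset\R^d$ satisfy $0\in\conv U_i$, then there are $u_i\in U_i$ with $\|\sum_{i<n}u_i\|\le2dR$ for all $n$.

\begin{lemma}\label{shift}
There is $K>0$ such that for all $r\in\R$ and all $N$,
\[\dist(S(r),S_N(r+K\eta_N))\le K\eta_N,\qquad\dist(S_N(r),S(r+K\eta_N))\le K\eta_N.\]
\end{lemma}

\begin{proof}
Write $h=h_N$. Let $(\tau,x)\in S(r)$, $\nu=\lfloor\tau/h\rfloor$ and $x_n=x(t_n)$. For $n<\nu$, we have $\dist(\dot x(t),F(t_n,x_n))\le L(1+P)h$ almost everywhere in $[t_n,t_{n+1}]$. By averaging, there is $v_n\in\conv F(t_n,x_n)$ with
\[\|x_{n+1}-x_n-hv_n\|\le L(1+P)h^2.\]
The B\'ar\'any--Grinberg theorem, applied to $F(t_n,x_n)-v_n\subset B_{2P}(0)$, gives $w_n\in F(t_n,x_n)$ with
\[\Big\|x_n-x_0-h\sum_{i<n}w_i\Big\|\le C_1h,\qquad C_1:=LT(1+P)+4dP.\]
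Put $z_0:=x_0$ and $z_{n+1}:=z_n+hw_n'$, where $w_n'$ is a point of $F(t_n,z_n)$ nearest to $w_n$. Then
\[\|z_n-x_n\|\le C_1h+Lh\sum_{i<n}\|z_i-x_i\|,\]
and hence $\|z_n-x_n\|\le C_1e^{LT}h$. By Lemma \ref{rounding}, there is $(\tau,y)\in S_N(r+L_gC_1e^{LT}h)$ with $\|x-y\|_\infty\le C_1e^{LT}h+\delta_N+2Ph$. This gives the first estimate.

Now let $(\tau,y)\in S_N(r)$. The defect $\dist(\dot y(t),F(t,y(t)))$ is at most $\beta_N/h+L(1+P)h$ on $[0,t_\nu]$. It is at most $P$ on $[t_\nu,\tau]$, which has length less than $h$. Filippov's theorem gives $(\tau,x)\in S^u$ with $\|x-y\|_\infty\le C_2\eta_N$, where $C_2$ is independent of $r$, $N$ and $(\tau,y)$. By \eqref{EulerSC}, we have $g(t_n,y_n)\le r+L_g\delta_N$, so that
\[g(t,x(t))\le r+L_g\big(\delta_N+(1+P)h+C_2\eta_N\big)\quad\forall t\in[0,\tau].\]
This gives the second estimate.
\end{proof}

For a nondecreasing family $X=(X(r))_{r\in\R}$ of subsets of a metric space and $s,\epsilon>0$, define
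\[\osc_X(r,s):=\dist(X(r+s),X(r-s)),\qquad E_X(s,\epsilon):=\{r:\osc_X(r,s)>\epsilon\}.\]
The oscillation is nondecreasing in $s$. We estimate $\dist(S_N(r),S(r))$ by passing through $S(r+K\eta_N)$, and $\dist(S(r),S_N(r))$ by passing through $S(r-K\eta_N)$. Lemma \ref{shift} then yields
\begin{equation}\label{basic}
e_N(r)\le K\eta_N+\osc_S(r,K\eta_N).
\end{equation}

The following observation takes the place of an inward pointing condition. Each large jump of a monotone family occupies a new part of the ambient space, so there cannot be many.

\begin{lemma}\label{count}
Let $X$ be a nondecreasing family of subsets of a totally bounded set $Y$. A subset of $E_X(s,\epsilon)$ whose points are at least $2s$ apart has at most $M(Y,\epsilon)$ elements. In particular, $E_X(s,\epsilon)$ can be covered by $M(Y,\epsilon)$ intervals of length $4s$.
\end{lemma}

\begin{proof}
Let $r_1<\dots<r_m$ be such points, and choose $x_i\in X(r_i+s)$ with $\dist(x_i,X(r_i-s))>\epsilon$. For $j<i$, we have $x_j\in X(r_j+s)\subset X(r_i-s)$. Hence $\dist(x_i,x_j)>\epsilon$, and $m\le M(Y,\epsilon)$. If $m$ is maximal, the intervals $[r_i-2s,r_i+2s]$ cover $E_X(s,\epsilon)$.
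\end{proof}

\section{Rates of convergence}\label{rates}

Some levels have to be excluded, even for smooth differential equations.

\begin{example}\label{slow}
Let $(\epsilon_N)\subset(0,1]$ be any null sequence. There is a nonnegative $\psi\in C_c^\infty(\R)$ with $\psi(0)=0$, $\psi>0$ on $(0,1]$ and $\psi(\epsilon_N)\le1/(2N)$ for all $N$. Indeed, it suffices to add sufficiently small bumps on the intervals $(2^{-j-1},2^{-j+1})$, $j\ge0$, since each of these contains $\epsilon_N$ for only finitely many $N$. Let
\[T=1,\quad I=\{1\},\quad X_0=[0,1]\times\{0\},\quad F(t,x)=\{(0,t+\psi(x_1))\},\quad g(t,x)=x_2.\]
The only solution at level $1/2$ has $x_1\equiv0$. Along the classical Euler trajectory starting at $(\epsilon_N,0)$, the second component increases to $1/2-h_N/2+\psi(\epsilon_N)\le1/2$. By Lemma \ref{rounding}, every scheme has $e_N(1/2)\ge\epsilon_N-\delta_N$.
\end{example}

We now state the main result. In this section, the exceptional sets may depend on the data and on $I$, but they do not depend on the scheme. Constants hidden in the $O$-notation may depend on $r$.

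\begin{theorem}\label{main}
Under Hypotheses \ref{A} and \ref{B}, the following statements hold.
\begin{itemize}
\item[(a)] We have $e_N(r)\to0$ for all but countably many $r$.
\item[(b)] We have $e_N(r)=O(1/\log(1/\eta_N))$ for all $r$ outside a set of Hausdorff dimension zero.
\item[(c)] We have $\limsup_{N\to\infty}e_N(r)\log(1/\eta_N)\le C_0$ for almost every $r$, with the constant $C_0$ of Lemma \ref{bounds}.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{count}, the set $\bigcap_{s>0}E_S(s,1/i)$ is finite for each integer $i\ge1$. Outside the union of these sets, $\osc_S(r,s)\to0$ as $s\to0$. Thus (a) follows from \eqref{basic}.

Fix $\theta\in(0,1)$ and put $\epsilon_j:=C_0/(\theta j\log2)$. For large $j$, Lemmas \ref{bounds} and \ref{count} show that $E_S(2^{-j},\epsilon_j)$ is covered by at most $2^{\theta j}$ intervals of length $4\cdot2^{-j}$. Since $\sum_j2^{\theta j}2^{-\theta'j}<\infty$ for every $\theta'>\theta$, the set
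\[E^\theta:=\limsup_{j\to\infty}E_S(2^{-j},\epsilon_j)\]
has Hausdorff dimension at most $\theta$. Let $r\notin E^\theta$, and define $j=j(N)$ by $2^{-j-1}<K\eta_N\le2^{-j}$. For large $N$, estimate \eqref{basic} gives $e_N(r)\le K\eta_N+\epsilon_j$. Because $j\log2/\log(1/\eta_N)\to1$, we obtain
\[\limsup_{N\to\infty}e_N(r)\log(1/\eta_N)\le C_0/\theta.\]
So (b) holds outside $\bigcap_{i\ge2}E^{1/i}$, and (c) holds outside $\bigcup_{i\ge2}E^{1-1/i}$.
\end{proof}

For convex-valued $F$, a single horizon and the inflation used in \cite{Rieger}, convergence also holds at the levels excluded in (a), by the results of that paper. At all other levels, neither convexity nor inflation is needed.

Finite-dimensional images of the solution set converge with an algebraic rate. For $I=\{\tau\}$ and $\Phi(\tau,x)=x(T)=x(\tau)$, the next theorem concerns the reachable sets at time $\tau$, and $m=d$.

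\begin{theorem}\label{images}
Assume Hypotheses \ref{A} and \ref{B}, let $\Phi:Z\to\R^m$ be Lipschitz, and put $e_N^\Phi(r):=\dist_H(\Phi(S_N(r)),\Phi(S(r)))$.
\begin{itemize}
\item[(a)] If $\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\int_0^1\omega(s)^{-m}ds<\infty$, then $e^\Phi_N(r)=o(\omega(\eta_N))$ for almost every $r$.
\item[(b)] If $0<\alpha<1/m$, then $e_N^\Phi(r)=O(\eta_N^\alpha)$ for all $r$ outside a set of Hausdorff dimension at most $m\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
The sets $X(r):=\Phi(S(r))$ lie in a bounded set $Y\subset\R^m$, and $M(Y,\epsilon)\le C(1+\epsilon^{-m})$. The argument leading to \eqref{basic} gives
\[e_N^\Phi(r)\le\operatorname{Lip}(\Phi)K\eta_N+\osc_X(r,K\eta_N).\]

(a) Fix an integer $i\ge1$ and put $\epsilon_j:=\omega(2^{-j}/i)/i$. Since $\omega$ is nondecreasing,
\[\sum_{j\ge0}2^{-j}\epsilon_j^{-m}\le2i^{m+1}\int_0^1\omega(s)^{-m}ds<\infty.\]
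By Lemma \ref{count} and the Borel--Cantelli lemma, almost every $r$ satisfies $\osc_X(r,2^{-j})\le\epsilon_j$ for all large $j$. Take $r$ with this property for every $i$. If $i\ge2K$ and $2^{-j-1}<K\eta_N\le2^{-j}$, then $2^{-j}/i\le\eta_N$, and hence $\epsilon_j\le\omega(\eta_N)/i$. As $i$ can be arbitrarily large,
\begin{equation}\label{oscrate}
\osc_X(r,K\eta_N)=o(\omega(\eta_N)).
\end{equation}
Finally, $s\,\omega(s)^{-m}\le\int_0^s\omega^{-m}\to0$ as $s\to0$, so $\eta_N=o(\omega(\eta_N))$.

(b) The set $E_X(2^{-j},2^{-\alpha j})$ is covered by $O(2^{m\alpha j})$ intervals of length $4\cdot2^{-j}$. The upper limit of these sets therefore has dimension at most $m\alpha$. Outside it, $\osc_X(r,s)=O(s^\alpha)$ as $s\to0$.
\end{proof}

Optimal values retain the order of the unconstrained scheme. Taking $I=[0,T]$ and $\varphi(\tau,x)=-\tau$ below, we obtain the same order for the life spans
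\[\tau^*(r):=\sup\{\tau:(\tau,x)\in S(r)\},\qquad\tau_N^*(r):=\sup\{\tau:(\tau,y)\in S_N(r)\}.\]

\begin{proposition}\label{values}
Assume Hypotheses \ref{A} and \ref{B}. Let $\varphi:Z\to\R$ be Lipschitz, and put $V(r):=\inf\varphi(S(r))$ and $V_N(r):=\inf\varphi(S_N(r))$. Then $|V_N(r)-V(r)|=O(\eta_N)$ for almost every $r$ with $S(r)\ne\emptyset$.
\end{proposition}

\begin{proof}
With $s=K\eta_N$, Lemma \ref{shift} implies
\[V(r+s)-\operatorname{Lip}(\varphi)s\le V_N(r)\le V(r-s)+\operatorname{Lip}(\varphi)s.\]
The function $V$ is finite and nonincreasing on the interval $\{r:S(r)\ne\emptyset\}$. It is therefore differentiable at almost every interior point, and the claim holds at each such point.
\end{proof}

At any given level, exceptional or not, the error can be bounded in terms of two runs of the scheme.

\begin{proposition}\label{posteriori}
Assume Hypotheses \ref{A} and \ref{B}. With $K$ from Lemma \ref{shift}, let
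\[D_N(r):=K\eta_N+\dist(S_N(r+K\eta_N),S_N(r-K\eta_N)).\]
Then $e_N(r)\le D_N(r)$ for all $r$ and $N$, and Theorem \ref{main} remains true with $D_N$ in place of $e_N$.
\end{proposition}

\begin{proof}
Lemma \ref{shift} is symmetric in $S$ and $S_N$, so the first claim is \eqref{basic} with their roles exchanged. Applying the lemma twice gives $D_N(r)\le3K\eta_N+\osc_S(r,2K\eta_N)$. This bound can replace \eqref{basic} in the proof of Theorem \ref{main}.
\end{proof}

\section{Sharpness of the rates}\label{sharpness}

The order in Proposition \ref{values} cannot exceed one. For $\dot x=t$, $x(0)=0$, $g=x$ and $T=1$, the classical iterates are $t_n(t_n-h_N)/2$. For $0<r<1/2$ and large $N$, Lemma \ref{rounding} therefore gives $\tau_N^*(r)\ge\sqrt{2r}+h_N/2=\tau^*(r)+h_N/2$.

For the solution sets, we construct a smooth integral functional for which every dyadic number with $n$ digits is the minimum over some ball of radius comparable to $1/n$. A path selects the digits by passing through or around small bumps. The leading digits are produced by one sequence of bumps common to all scales. The remaining digits are produced in a separate strip for each scale, where the weights are small enough to preserve smoothness.

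\begin{lemma}\label{digits}
There are a nonnegative $f\in C_c^\infty(\R^2)$ and $C_3>0$ such that $J(\zeta):=\int_0^3f(t,\zeta(t))\,dt$ has the following property. For every integer $k\ge1$ and every integer multiple $q\in[0,1)$ of $2^{-8^k}$, there is a $9$-Lipschitz function $z:[0,3]\to\R$ with $z(0)=0$ such that
\begin{itemize}
\item[(i)] $J(z)=q$, and $J(\zeta)\ge q$ for every continuous $\zeta$ with $\|\zeta-z\|_\infty\le8^{-k}$,
\item[(ii)] $\gamma(t):=f(t,z(t))$ is smooth, $\gamma(0)=\gamma(3)=0$, and $|\gamma''|\le C_38^{3k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose nonnegative functions $a\in C_c^\infty((\frac13,\frac23))$ and $\chi\in C_c^\infty((1,5))$ with $\int a=1$ and $\chi=1$ on $[2,4]$. For an interval $W=[t_W,t_W+\ell_W]$, which we call a window, let
\[a_W(t):=\frac1{\ell_W}\,a\Big(\frac{t-t_W}{\ell_W}\Big),\qquad f_W(t,\xi):=a_W(t)\,\chi\Big(\frac\xi{\ell_W}\Big).\]
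We use the windows
\[W_j:=\Big[\frac1{j+1},\frac1j\Big],\qquad W_{k,i}:=\big[2+(i-1)8^{-k},\,2+i8^{-k}\big]\]
for $j,k\ge1$ and $1\le i\le8^k$, and define
\[f:=\sum_{j\ge1}2^{-j}f_{W_j}+\sum_{k\ge1}\sum_{i=1}^{8^k}2^{-2^k-i}f_{W_{k,i}}.\]
We have $\|f_W\|_{C^p}\le c_p\ell_W^{-p-1}$, and the series $\sum_j2^{-j}(j^2+j)^{p+1}$ and $\sum_k2^{-2^k}8^{k(p+1)}$ converge for every $p$. Hence $f\in C_c^\infty(\R^2)$. Let $w_W$ denote the coefficient of $f_W$ in $f$.

Fix $k$ and $q$. The windows $W_1,\dots,W_{2^k},W_{k,1},\dots,W_{k,8^k}$ have lengths at least $8^{-k}$, and their coefficients are $2^{-1},2^{-2},\dots,2^{-2^k-8^k}$. So there is a subfamily $\mathcal W$ with $\sum_{W\in\mathcal W}w_W=q$.

Start from the function that is $0$ on $[0,1]$, is $8^{-k}$ on $[2,3]$ and is affine on $[1,2]$. On each $W\in\mathcal W$, keep its values at the endpoints, set it equal to $3\ell_W$ on the middle third, and interpolate linearly on the outer thirds. The resulting function $z$ is $9$-Lipschitz.

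We claim that $f(t,z(t))=\sum_{W\in\mathcal W}w_Wa_W(t)$. If $W\in\mathcal W$, then $f_W(t,z(t))=a_W(t)$, because $\chi(3)=1$. On a window $W_j\notin\mathcal W$ we have $z=0$, and on a window $W_{k,i}\notin\mathcal W$ we have $8^kz=1$. Since $\chi(0)=\chi(1)=0$, these windows do not contribute. Finally, $8^{-k}\le z\le3\cdot8^{-k}$ on $[2,3]$. On this interval, $8^{k'}z\ge8$ for $k'>k$ and $8^{k'}z\le3/8$ for $k'<k$, so the windows $W_{k',i}$ with $k'\ne k$ do not contribute either. This proves the claim, and with it (ii) and $J(z)=q$.

If $\|\zeta-z\|_\infty\le8^{-k}$, then $\zeta/\ell_W\in[2,4]$ on the middle third of each $W\in\mathcal W$. These windows contribute exactly $q$ to $J(\zeta)$, and all other contributions are nonnegative.
\end{proof}

Together with Theorem \ref{main}, the next result shows that $1/\log N$ is the exact worst-case rate at almost every level, for each scheme with $\eta_N=O(h_N)$.

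\begin{theorem}\label{loglower}
Let $d\ge2$, $T=3$, $I=\{3\}$, $X_0=\{0\}$, $g(t,x)=x_2$ and
\[F(t,x)=[-9,9]\times\{t+f(t,x_1)\}\times\{0\}^{d-2},\]
with $f$ from Lemma \ref{digits}. Then $S(r)\neq\emptyset$ for $r\ge9/2$, and for every scheme there is $N_0$ such that
\[\dist(S_N(r),S(r))\ge\frac1{20\log N}\qquad\forall N\ge N_0,\ \forall r\in[\tfrac92,5].\]
\end{theorem}

\begin{proof}
Put $\sigma:=r-9/2$. Since $x_2$ is nondecreasing and $x_2(3)=9/2+J(x_1)$, a solution belongs to $S(r)$ if and only if $J(x_1)\le\sigma$. For $\sigma\ge0$, the solution with $x_1\equiv0$ is feasible.

Let $\sigma\in[0,1/2]$ and $h=h_N<1/2$. Let $k\ge1$ be minimal with $2^{-8^k}\le h$, so that $8^k\le8\log_2N$. Let $q$ be the smallest multiple of $2^{-8^k}$ greater than $\sigma$. Then $q\le\sigma+h<1$, and we take the function $z$ of Lemma \ref{digits}. By (i),
\begin{equation}\label{far}
\|x_1-z\|_\infty>8^{-k}\quad\text{for all }(3,x)\in S(r).
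\end{equation}

As $z$ is $9$-Lipschitz, there is a classical Euler trajectory with first components $z(t_n)$. Its second component is nondecreasing, with final value
\[h\sum_{n<N}(t_n+\gamma(t_n))=\frac92-\frac{3h}2+h\sum_{n<N}\gamma(t_n).\]
By (ii), the last term is the trapezoidal rule for $\int_0^3\gamma=q$, with error at most $C_38^{3k}h^2/4$. The final value is therefore at most
\[r-\frac h2+\frac{C_3}4(8\log_2N)^3h^2,\]
which is less than $r$ for all large $N$, uniformly in $r$. Lemma \ref{rounding} gives an element of $S_N(r)$ whose first component is within $9h+\delta_N$ of $z$. From \eqref{far} we conclude that
\[\dist(S_N(r),S(r))\ge\frac1{8\log_2N}-9h-\delta_N\ge\frac1{20\log N}\]
for all large $N$.
\end{proof}

The slow convergence is a property of the problem, and methods of higher order cannot avoid it in the worst case.

\begin{corollary}\label{allmethods}
Consider the problem of Theorem \ref{loglower}, and let $p\in\N$ and $r\in(\frac92,5]$. There is $c>0$ such that the following holds for all large $N$. Any deterministic method that approximates $S(r)$ and accesses $F$ only through the maps $F(t,\cdot)$ at $N$ times $t$, possibly chosen adaptively, has Hausdorff error at least $c/\log N$ either for $f$ or for $f(t,x_1)+\phi(t)$ with some smooth $\phi$ satisfying $\|\phi\|_{C^p}\le1$.
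\end{corollary}

\begin{proof}
Run the method for $f$. Some open subinterval of $(1,2)$ of length $1/(N+1)$ contains none of the $N$ times. It supports a smooth bump $\phi\ge0$ with $\|\phi\|_{C^p}\le1$ and integral $s=c_p'(N+1)^{-p-1}$. The method returns the same set for $f$ and for $f+\phi$.

Let $N$ be so large that $s<\sigma:=r-9/2$. Take the minimal $k\ge1$ with $2^{-8^k}\le s$, a multiple $q\in(\sigma-s,\sigma]$ of $2^{-8^k}$, and the corresponding $z$. The solution with $x_1=z$ is feasible for $f$. Every feasible solution for $f+\phi$ has $J(x_1)\le\sigma-s<q$. By Lemma \ref{digits}(i), the two solution sets are at Hausdorff distance at least $8^{-k}\ge1/(8\log_2(1/s))$, and one of the two errors is at least half of this.
\end{proof}

We turn to the reachable sets. For $I=\{T\}$, let $R(r)$ and $R_N(r)$ be the images of $S(r)$ and $S_N(r)$ under $(T,x)\mapsto x(T)$. A single problem shows that for $m=d\ge2$ and $\eta_N=O(h_N)$, both the integral condition and the dimension bound in Theorem \ref{images} are exact.

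\begin{theorem}\label{reachlower}
Let $d\ge2$. There are data satisfying Hypothesis \ref{A}, with $F$ single-valued and $R(r)\ne\emptyset$ for $r\ge0$, such that every scheme has the following properties.
\begin{itemize}
\item[(a)] If $\omega:(0,1]\to(0,\infty)$ is nondecreasing and $\int_0^1\omega(s)^{-d}ds=\infty$, then
\[\limsup_{N\to\infty}\frac{\dist(R_N(r),R(r))}{\omega(h_N)}=\infty\quad\text{for almost every }r\in(0,1).\]
\item[(b)] If $0<\alpha<1/d$, the set of all $r\in(0,1)$ for which $\dist(R_N(r),R(r))$ is not $O(h_N^\alpha)$ has Hausdorff dimension at least $d\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The data.} Put $b:=2^d$ and $\ell_k:=2^{-k-1}(1+2^{-k})$, so that $\ell_k-2\ell_{k+1}=4^{-k-1}$. Let $Q_{0,0}:=[0,1]^d$. Given a closed cube $Q_{k,j}$ of side $\ell_k$, call its $b$ corner cubes of side $\ell_{k+1}$ its children, and label them $Q_{k+1,bj+i}$, $0\le i<b$. Let $p_{k,j}$ be the center of $Q_{k,j}$, and set $G(p_{k,j}):=jb^{-k}$. The centers lying in $Q_{k,j}$ are its own and those of its descendants, and their values lie in $[jb^{-k},(j+1)b^{-k})$.

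For two distinct centers, let $Q_{k,j}$ be the smallest cube containing both. They do not lie in the same child, so their distance is at least $4^{-k-1}/2$. Their values differ by at most $b^{-k}\le4^{-k}$. Thus $G$ is $8$-Lipschitz, and we extend it to a Lipschitz function on $\R^d$. Let $X_0$ be the closure of the set of centers, and let
\[T=1,\qquad F\equiv\{0\},\qquad g(t,x)=G(x)-|t-\tfrac12|.\]
Then $R(r)=\{x\in X_0:G(x)\le r\}$, which contains $p_{0,0}$ for $r\ge0$.

\emph{The basic estimate.} Suppose that $k$ is large, $0<j<b^k$, $0<u\le b^{-k}$ and
\begin{equation}\label{near}
jb^{-k}-u\le r<jb^{-k}.
\end{equation}
We claim that there is $N$ with
\begin{equation}\label{jump}
h_N<6u\quad\text{and}\quad\dist(R_N(r),R(r))\ge2^{-k-3}.
\end{equation}
Let $N$ be the largest odd integer with $1/N\ge2u$. Then $3N\ge N+2>1/(2u)$, so $h_N<6u$. All nodes satisfy $|t_n-\frac12|\ge h_N/2\ge u$, and hence $g(t_n,p_{k,j})\le r$. By Lemma \ref{rounding}, $R_N(r)$ contains a point within $\delta_N$ of $p_{k,j}$. On the other hand, by continuity, $G\ge jb^{-k}>r$ at all points of $X_0$ in the interior of $Q_{k,j}$. Therefore $\dist(p_{k,j},R(r))\ge\ell_k/2\ge2^{-k-2}$. For large $k$ we have $\delta_N\le h_N<6\cdot4^{-k}\le2^{-k-3}$, and \eqref{jump} follows.

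\emph{Proof of (a).} Fix an integer $i\ge1$ and put $\psi_k:=\lambda\{s\in(0,1]:i\omega(s)\le2^{-k}\}$. Since
\[\infty=\int_0^1(i\omega(s))^{-d}ds\le1+\sum_{k\ge0}b^{k+1}\psi_k,\]
the numbers $u_k:=\frac16\min\{\psi_k,b^{-k}\}$ are positive and satisfy $\sum_kb^ku_k=\infty$. Let
\[H_k:=\bigcup_{j=1}^{b^k}[jb^{-k}-u_k,\,jb^{-k}),\qquad\text{so that }\lambda(H_k)=b^ku_k.\]
The set $H_l$ has period $b^{-l}$ in $[0,1)$. For $k<l$, this gives
\[\lambda(H_k\cap H_l)\le b^k(u_k+b^{-l})\lambda(H_l)=(\lambda(H_k)+b^{k-l})\lambda(H_l).\]
Hence the variance of $\sum_{k\le n}\mathbf 1_{H_k}$ on $[0,1)$ is at most twice its mean, and the mean tends to infinity. By Chebyshev's inequality, almost every $r\in(0,1)$ lies in infinitely many $H_k$. For these $k$, condition \eqref{near} holds with $u=u_k$, and $j<b^k$ once $k$ is large. The corresponding $N$ satisfies $h_N<\psi_k$, so $i\omega(h_N)\le2^{-k}$. By \eqref{jump}, the upper limit in (a) is at least $i/8$ almost everywhere, and $i$ was arbitrary.

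\emph{Proof of (b).} We use the following case of the mass transference principle \cite[Theorem 2]{BV}. Let $0<\theta<1$, and consider a sequence of intervals with radii tending to zero. Suppose that after each radius $\rho$ is replaced by $\rho^\theta$, almost every real number is covered infinitely often. Then the upper limit of the original intervals has infinite $\theta$-dimensional Hausdorff measure in every open interval.

Fix $0<\theta<d\alpha$. Take the intervals with radii $\rho_k:=b^{-k/\theta}$ and centers $jb^{-k}-2\rho_k$, where $k\ge1$ and $|j|\le kb^k$. The principle applies because $\rho_k^\theta=b^{-k}$. So the set of $r\in(0,1)$ that satisfy \eqref{near} with $u=3\rho_k$ for infinitely many $k$ has dimension at least $\theta$. For such $r$, estimate \eqref{jump} gives
\[\dist(R_N(r),R(r))\ge\tfrac18\rho_k^{\theta/d}\ge\tfrac18(h_N/18)^{\theta/d}\]
for infinitely many $N$. Since $\theta/d<\alpha$, the error is not $O(h_N^\alpha)$. Letting $\theta\uparrow d\alpha$ completes the proof.
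\end{proof}

\section{The scalar case}\label{scalar}

The restriction to $d\ge2$ in Theorem \ref{loglower} is necessary. Scalar solution sets are lattices, and the lattice argument from the proof of the Stone--Weierstrass theorem reduces their approximation to a finite-dimensional question.

\begin{proposition}
Assume Hypotheses \ref{A} and \ref{B}, and let $d=1$ and $I=\{\tau\}$. Then for almost every $r$, we have $e_N(r)=O(\eta_N^\alpha)$ for all $\alpha\in(0,1/4)$.
\end{proposition}

\begin{proof}
We omit the component $\tau$ and define
\[X(r):=\{(t,t',x(t),x(t')):x\in S(r),\ t,t'\in[0,T]\}\subset\R^4.\]
Let $x\in S(r+s)$ and $\epsilon>(1+P)\osc_X(r,s)$. Since all solutions are $P$-Lipschitz, for all $t,t'$ there is $y_{t,t'}\in S(r-s)$ with $|y_{t,t'}-x|<\epsilon$ at $t$ and at $t'$. The set $S(r-s)$ is closed under pointwise minima and maxima, because the derivatives of two Lipschitz functions agree almost everywhere on the set where the functions agree.

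For fixed $t$, compactness of $[0,T]$ gives a minimum $y_t$ of finitely many $y_{t,t'}$ with $y_t<x+\epsilon$ everywhere and $y_t(t)>x(t)-\epsilon$. By compactness again, a maximum of finitely many $y_t$ is within $\epsilon$ of $x$. Hence $\osc_S\le(1+P)\osc_X$. The proof of \eqref{oscrate} applies to every nondecreasing family in a bounded subset of $\R^4$. Using it with $\omega(s)=s^\alpha$ for rational $\alpha\in(0,1/4)$, we obtain the claim from \eqref{basic}.
\end{proof}

\section{Conclusion}

Lipschitz continuity of the data is enough to give the Euler scheme a rate of convergence at almost every constraint level. For $d\ge2$, we have determined the best such rates for solution sets, reachable sets and optimal values. They differ widely: at almost every level in the range of Theorem \ref{loglower}, a Lipschitz cost is computed to first order, although the solution set converges only logarithmically.

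Our arguments do not decide whether a given level is exceptional, so for a particular problem one has to rely on the bound in Proposition \ref{posteriori}. The lower bounds use data that are not analytic. We do not know whether analytic data force an algebraic rate for the solution sets at almost every level, or whether the exponent $1/4$ in the scalar case is optimal.

\end{document}
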